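\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Wb}{\overline{W}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Optimal lotteries under cumulative prospect theory with power value functions: expected linear time for arbitrary weighting and a price cap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller issues $N$ lottery tickets to buyers who follow \emph{cumulative prospect theory (CPT)} with a power value function. For inverse S-shaped probability weighting, Akiyama, Obara, and Kawase compute the most profitable lottery in linear time. Under a cap on the ticket price, their method in general solves $O(N^2)$ one-dimensional problems. We show that, for fixed exponents of the value function, expected time $O(N)$ suffices for all strictly increasing weighting functions and every cap, counting a one-dimensional root computation as one step. The key is a single-crossing property of the level curves of the profit. If the weighting of losses is inverse S-shaped, the bound is achieved deterministically. When there is no cap and the exponent for gains is smaller than that for losses, we also show that finding a $(1-\eps)$-optimal lottery takes time $\Theta(\eps^{-1}\log(1+\eps N))$, given oracle access to the weighting functions. Finally, under a cap, we give an additive approximation scheme for every nondecreasing value function whose running time is polylogarithmic in $N$.
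\end{abstract}

\section{Introduction}
A lottery earns money only if people buy tickets whose expected return is negative. Any theory of lottery design therefore rests on a model that explains such purchases. Cumulative prospect theory (CPT)~\cite{TK} is a standard one. It evaluates gains and losses through a value function, and it distorts their probabilities through two weighting functions.

Akiyama, Obara, and Kawase~\cite{AOK} studied a seller who chooses the outcomes of $N$ tickets to maximize profit, subject to a ticket having nonnegative CPT utility. Their value function is a power function, with exponent $\alpha$ for gains and $\beta$ for losses, and their weighting functions are inverse S-shaped. Their main result describes the optimal lottery and computes it in $O(N)$ time.

This optimum can be unusable. With parameters estimated for the United States and $N=10^9$, its ticket price exceeds $10^{39}$ dollars~\cite{AOK}. They therefore also considered a cap on the price. For $\alpha<\beta$, a relation that they note holds in many countries, their algorithm for the capped problem solves $O(N^2)$ one-dimensional problems. They asked for faster algorithms, and for efficient methods for other value functions.

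\subsection{Our contributions}
Our main result, Theorem~\ref{thm:main}, extends the linear-time theorem of~\cite{AOK} to arbitrary weighting functions and an arbitrary cap at once. The value function remains a power function. If there is no cap, or if $\alpha\ge\beta$, the algorithm is deterministic. In the remaining case it is randomized, always correct, and takes $O(N/(1-\beta))$ expected steps, where a step may be a one-dimensional root computation.

The difficulty in the last case is that an optimal lottery may have two different losses, so about $N^2/2$ pairs of group sizes compete. We prove that certain level curves of the profit cross at most once (Theorem~\ref{thm:cross}). Matrix searching can then test a whole rectangle of pairs in time proportional to its perimeter. A second-order condition confines the optimal pair to rectangles of linear total perimeter.

If the weighting of losses is inverse S-shaped, we show directly that only $O(N)$ pairs can be optimal for fixed $\alpha$ and $\beta$ (Theorem~\ref{thm:S}). This yields a deterministic linear-time algorithm. It also implies that, for fixed preferences and cap and for large $N$, all losing tickets of a profitable optimal lottery lose the same amount.

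Finally, we go below linear time by allowing a small error (Theorem~\ref{thm:approx}). For a power value function with $\alpha<\beta$ and no cap, we determine the time needed for a $(1-\eps)$-approximation up to a constant factor. For any nondecreasing value function and a cap $c$, we come within $\eps c$ of the optimal profit per ticket in time polynomial in $1/\eps$ and $\log N$.

\subsection{Related studies}
Quiggin~\cite{Q} studied lottery design under rank-dependent utility, and Azevedo and Gottlieb~\cite{AG} showed that profits from prospect-theoretic buyers can be unbounded. The closest work is~\cite{AOK}, whose bounds are, to our knowledge, the best previously known. Table~\ref{tab} compares them with ours. From that paper we take the model, the separation into problems on gains and losses, and the reduction of the capped problem to two integers and one real variable.

\begin{table}[t]
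\centering
\caption{Exact algorithms for a power value function with fixed $\alpha,\beta$.}\label{tab}
\begin{tabular}{l|ccc}
\hline
 & Weighting & No cap, or $\alpha\ge\beta$ & Cap and $\alpha<\beta$\\ \hline
Akiyama et al.~\cite{AOK} & inverse S-shaped & $O(N)$ & $O(N^2)$\\
This work & inverse S-shaped for losses & $O(N)$ & $O(N)$\\
This work & arbitrary & $O(N)$ & $O(N)$ expected\\ \hline
\end{tabular}
\end{table}

Related structure is known in portfolio selection. Jin and Zhou~\cite{JZ} separated gains from losses, and Zhang, Jin, and Zhou~\cite{ZJZ} found two loss levels under a bound on losses. Xia and Zhou~\cite{XZ} and Xu~\cite{Xu} handled general weighting functions by concave envelopes. Section~\ref{sec:analysis} adapts these ideas, together with prefix isotonic regression~\cite{Stout}. The main new arguments are in Section~\ref{sec:cap}, where we combine them with matrix searching~\cite{SMAWK} and Chan's randomized reduction from optimization to decision~\cite{Chan}. Section~\ref{sec:approx} uses geometric partitions in the manner of Birg\'e~\cite{B}, and the rounding familiar from knapsack algorithms~\cite{IK}.

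\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$ and $[0]=\emptyset$, and $\mathbf 1_{[j]}$ is the indicator vector of $[j]$. The number of tickets is $N\ge2$.

\subsection{Cumulative prospect theory}
A \emph{value function} is a nondecreasing $V\colon\mathbb R\to\mathbb R$ with $V(0)=0$. Unless stated otherwise, $V$ is the \emph{power value function}
\begin{equation}\label{eq:V}
V(u)=u^\alpha\quad(u\ge0),\qquad V(u)=-\lambda(-u)^\beta\quad(u<0),
\end{equation}
where $\alpha,\beta\in(0,1)$ and $\lambda>0$. We put $a=1/\alpha>1$ and $b=1/\beta>1$.

A \emph{weighting function} is a strictly increasing map from $[0,1]$ to itself that fixes $0$ and $1$. Let $W$ and $\Wb$ be the weighting functions for gains and for losses, and put
\[
w_i=\Wb(i/N),\qquad d_i=w_i-w_{i-1}.
\]
We call $\Wb$ \emph{inverse S-shaped} if it is continuous and has a derivative on $(0,1)$ that is first nonincreasing and then nondecreasing. This class contains the one used in~\cite{AOK}. For such $\Wb$, the mean value theorem gives an index $i_0$ with
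\begin{equation}\label{eq:valley}
d_1\ge\dots\ge d_{i_0}\le\dots\le d_N.
\end{equation}

A \emph{lottery} is a vector $u_1\le\dots\le u_N$ of equally likely outcomes, each a prize minus the ticket price. Its \emph{CPT utility} is
\[
U(u)=\sum_{i:\,u_i<0}d_iV(u_i)+\sum_{i:\,u_i>0}\Bigl(W\bigl(\tfrac{N-i+1}{N}\bigr)-W\bigl(\tfrac{N-i}{N}\bigr)\Bigr)V(u_i).
\]
For every value function, $U$ is nondecreasing in each coordinate.

\subsection{Computational model and tools}
We work with real numbers. Arithmetic, powers, comparisons, rounding, a random choice from a set of bounded size, and evaluations of $V$, $W$, and $\Wb$ each take one step. So does a \emph{root computation}, which finds the zero of an explicit strictly monotone function on an interval. This corresponds to the one-dimensional optimizations counted in~\cite{AOK}, and numerically it is a bisection. Root computations occur only when there is a cap and $\alpha<\beta$, and only for the two functions in the proof of Lemma~\ref{lem:eval}.

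We use two known results.

\emph{Matrix searching}~\cite{SMAWK}. A matrix $M$ is \emph{totally monotone} if, for $i<i'$ and $j<j'$, the inequality $M_{ij}>M_{ij'}$ implies $M_{i'j}>M_{i'j'}$. All row minima of such a matrix with $p$ rows and $q$ columns can be found with $O(p+q)$ steps and evaluations of entries.

\emph{Danskin's theorem}~\cite{D}. Suppose that $F(w,t)$ and $\partial_wF(w,t)$ are continuous, where $w$ ranges over an open interval and $t$ over a compact one. Then $\min_tF(w,t)$ is continuous in $w$. Its right and left derivatives are, respectively, the minimum and the maximum of $\partial_wF(w,t)$ over the minimizers $t$.

\section{Formulation}
Let $c\in(0,\infty]$ be the price cap. We also allow the tickets to be grouped in advance into \emph{tiers} of equal outcome. The tiers are given by their set of boundaries $T\subseteq\{0,\dots,N\}$, which contains $0$ and $N$. Let $K=|T|-1\ge2$ be the number of tiers and let $T^\circ=T\setminus\{0,N\}$. The problem is
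\begin{equation}\label{eq:P}
\begin{aligned}
\OPT=\sup\ &-\textstyle\sum_{i=1}^Nu_i\\
\text{s.t. }&U(u)\ge0,\qquad -c\le u_1\le\dots\le u_N,\qquad u_i=u_{i+1}\quad(i\in[N-1]\setminus T).
\end{aligned}
\end{equation}
The \emph{uniform case} $T=\{0,\dots,N\}$, where $K=N$, is the problem of~\cite{AOK}. A general $T$ describes ranked outcomes with prescribed rational probabilities, and we need it in Section~\ref{sec:approx}. A lottery is output as a list of tiers and their outcomes. To \emph{solve} \eqref{eq:P} means to output an optimal lottery or to report correctly that $\OPT=\infty$.

\begin{theorem}\label{thm:main}
Let $V$ be the power value function, and let $W$ and $\Wb$ be any weighting functions.
\begin{enumerate}
\item[(i)] If $c=\infty$ or $\alpha\ge\beta$, then \eqref{eq:P} can be solved deterministically in $O(K)$ time.
\item[(ii)] If $c<\infty$ and $\alpha<\beta$, then a randomized algorithm that never errs solves \eqref{eq:P} in $O(N/(1-\beta))$ expected time in the uniform case, and in $O(K\log K)$ expected time for every $T$.
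\item[(iii)] If $c<\infty$, $\alpha<\beta$, and $\Wb$ is inverse S-shaped, then the uniform case can be solved deterministically in $O((1+\kappa)N)$ time, where
\[
\kappa=\frac{a-b}{b-1}=\frac{\beta-\alpha}{\alpha(1-\beta)}.
\]
\end{enumerate}
All implied constants are absolute.
\end{theorem}

Part (i) is proved in Section~\ref{sec:analysis}, and parts (ii) and (iii) in Section~\ref{sec:cap}.

\section{Analysis and algorithms}\label{sec:analysis}
The zero lottery is feasible, so $\OPT\ge0$. A feasible lottery with positive profit has both negative and positive outcomes. Hence its number $m$ of negative outcomes belongs to $T^\circ$. We treat these $m$ losses and the other $n=N-m$ outcomes, the gains, separately.

\subsection{Analysis of the problem on gains}
List the gains as $z_1\ge\dots\ge z_n\ge0$. Let $\widehat W$ be the least concave function on $[0,n]$ that satisfies $\widehat W(r)\ge W(r/N)$ for all $r\le n$ with $N-r\in T$. Its slopes $s_r=\widehat W(r)-\widehat W(r-1)$ are positive, nonincreasing, and constant on tiers. Define
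\[
S_n=\sum_{r=1}^ns_r^{1/(1-\alpha)},\qquad D_n=S_n^{1-a}.
\]

\begin{proposition}\label{prop:gain}
The least total gain $\sum_rz_r$ that contributes utility $v>0$ is $D_nv^a$. It is attained by exactly one vector, which is proportional to $(s_r^{1/(1-\alpha)})_r$. The numbers $D_n$, for $N-n\in T^\circ$, strictly decrease in $n$ and can all be computed in $O(K)$ time.
\end{proposition}

\begin{proof}
Put $z_{n+1}=0$. Summation by parts and H\"older's inequality give
\[
v=\sum_r(z_r^\alpha-z_{r+1}^\alpha)W(r/N)\le\sum_r(z_r^\alpha-z_{r+1}^\alpha)\widehat W(r)=\sum_rs_rz_r^\alpha\le S_n^{1-\alpha}\Bigl(\sum_rz_r\Bigr)^\alpha .
\]
The second inequality is tight exactly when $z$ is proportional to the stated vector. Such a $z$ drops only at vertices of $\widehat W$, where $\widehat W(r)=W(r/N)$, so the first inequality is then tight too.

For $n'>n$, the optimizer for $n$ padded with zeros is feasible for $n'$. It is not optimal, since the optimizer for $n'$ is positive. Thus $D_{n'}<D_n$.

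To compute the $S_n$, scan $n$ upward and keep the linear pieces of $\widehat W$ on a stack. Each new tier pushes one piece. While the top slope is at least the slope below it, replace these two pieces by their chord. Each push or merge updates $S_n$ in constant time, and there are at most $K$ of each.
\end{proof}

\subsection{Analysis of the problem on losses}
Suppose that $c<\infty$, and write the losses as $-u_i=cy_i^b$ with $1\ge y_1\ge\dots\ge y_m\ge0$. They contribute utility $-\lambda c^\beta v$, where $v=\sum_id_iy_i$. With the cheapest compensating gains, the profit is
\begin{equation}\label{eq:profit}
c\Bigl(\sum_{i=1}^my_i^b-C_mv^a\Bigr),\qquad C_m=\lambda^ac^{a\beta-1}D_{N-m}.
\end{equation}
By Proposition~\ref{prop:gain}, $C_m$ is \emph{strictly increasing} in $m$.

For $\ell\in T$ and $m\in T^\circ$ with $\ell<m$, and for $t\in[0,1]$, take $y=(1-t)\mathbf 1_{[\ell]}+t\mathbf 1_{[m]}$. In words, $\ell$ tickets lose $c$ and $m-\ell$ tickets lose $ct^b$. The profit divided by $c$ is then
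\[
\Phi(\ell,m,t)=\ell+(m-\ell)t^b-C_mv^a,\qquad v=w_\ell+t(w_m-w_\ell).
\]
Let $\pi^*\ge0$ be the maximum of $\Phi$. The next reduction is essentially that of~\cite{AOK}. We include a proof that covers tiers and arbitrary weighting.

\begin{proposition}\label{prop:loss}
If $c<\infty$, then $\OPT=c\pi^*$, and every optimal lottery with positive profit arises from a maximizer of $\Phi$. If $c=\infty$, then
\begin{equation}\label{eq:nocap}
\OPT=\max_{m\in T^\circ}\ \sup_{x\ge0}\ \bigl\{mx-D_{N-m}(\lambda w_m)^ax^{a/b}\bigr\}.
\end{equation}
\end{proposition}

\begin{proof}
Let $c<\infty$. An optimum exists because the feasible lotteries with nonnegative profit form a compact set. Every triple gives a feasible lottery, so $\OPT\ge c\pi^*$.

Now take an optimal lottery with positive profit and $m$ negative outcomes. The admissible vectors $y$ form the simplex with vertices $\mathbf 1_{[j]}$, where $j\in T$ and $j\le m$. Fixing $v$ intersects this simplex with a hyperplane. Since $\sum_iy_i^b$ is strictly convex, the optimal $y$ is a vertex of the intersection, so it lies on an edge of the simplex. As $y_m>0$, it has the form $(1-t)\mathbf 1_{[\ell]}+t\mathbf 1_{[m]}$.

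For $c=\infty$, use \eqref{eq:profit} with $c$ replaced by $1$ and without the bound $y_1\le1$. For fixed $v>0$, the admissible vectors form a simplex with vertices $(v/w_j)\mathbf 1_{[j]}$, where $j\in T^\circ$ and $j\le m$. Some vertex is optimal, and $D_{N-j}\le D_{N-m}$. It therefore suffices to consider $j$ equal losses with the cheapest $N-j$ gains, which gives \eqref{eq:nocap}.
\end{proof}

\subsection{Lotteries with one loss level}
For $c<\infty$, let $\pi_0=\max_{m,t}\Phi(0,m,t)$. We call a triple $(\ell,m,t)$ \emph{two-level} if $\ell\ge1$ and $0<t<1$.

\begin{lemma}\label{lem:second}
If $\pi^*>\pi_0$, then every maximizer of $\Phi$ is two-level. Every two-level maximizer satisfies
\begin{equation}\label{eq:second}
(b-1)v\le(a-1)(v-w_\ell),\qquad\text{equivalently}\qquad(b-1)w_\ell\le(a-b)(v-w_\ell).
\end{equation}
In particular, two-level maximizers exist only if $\alpha<\beta$.
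\end{lemma}

\begin{proof}
The first claim holds because $\Phi(\ell,m,1)=\Phi(0,m,1)$ and, for $\ell\ge1$, $\Phi(\ell,m,0)\le\Phi(0,\ell,1)$. At a two-level maximizer we have $\partial_t\Phi=0$. Substituting this into the second derivative gives
\[
0\ge\partial_t^2\Phi=b(m-\ell)t^{b-2}\Bigl(b-1-(a-1)\frac{v-w_\ell}{v}\Bigr).
\]
This is \eqref{eq:second}. Since $w_\ell>0$, it forces $a>b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Compute all $D_n$. Suppose first that $c=\infty$. If $a\le b$, each supremum in \eqref{eq:nocap} is $0$ or $\infty$, and we can tell which in constant time. If $a>b$, it is attained at an explicit stationary point and equals
\begin{equation}\label{eq:closed}
\Gamma\,\bigl(m/w_m^b\bigr)^{a/(a-b)}D_{N-m}^{-b/(a-b)},\qquad\Gamma=\Bigl(1-\frac ba\Bigr)\Bigl(\frac{b}{a\lambda^a}\Bigr)^{b/(a-b)}.
\end{equation}
If $c<\infty$, then $\Phi(0,m,t)=mt^b-C_mw_m^at^a$ is maximized at an endpoint or at an explicit stationary point. So $\pi_0$ can be computed in $O(K)$ time, and $\pi^*=\pi_0$ for $\alpha\ge\beta$ by Lemma~\ref{lem:second}. In all cases, once the losses are known, Proposition~\ref{prop:gain} supplies the gains in $O(K)$ time.
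\end{proof}

\section{Lottery design with ticket price constraint}\label{sec:cap}
Throughout this section, $c<\infty$ and $a>b$. Two loss levels can now be necessary.

\begin{example}
Let $N=3$, $c=1$, $(\alpha,\beta,\lambda)=(1/20,1/2,5/8)$, and $W(p)=\Wb(p)=p$. The lottery $(-1,-0.16,0.875^{20})$ has utility zero and profit above $1.09$. A lottery with one negative outcome earns at most $1$. With two equal losses $x$, the profit is at most $2x-1.25^{20}x^{10}$, which is always below $0.92$.
\end{example}

Since $\pi_0$ is known, it remains to search the values
\[
P(\ell,m)=\max_{t\in[0,1]}\Phi(\ell,m,t)\qquad(\ell,m\in T^\circ,\ \ell<m).
\]

\subsection{Single crossing of the level curves}
Fix a target $\pi\ge\pi_0$. For $m\in T^\circ$, a real number $w\in(0,w_m)$, and $t\in[0,1)$, define
\[
F_m(w,t)=\frac{\pi+C_mv^a-mt^b}{1-t^b}\quad\text{with }v=w+t(w_m-w),\qquad f_m(w)=\inf_{0\le t<1}F_m(w,t).
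\]
For $t<1$ we have $\Phi(\ell,m,t)-\pi=(1-t^b)(\ell-F_m(w_\ell,t))$. Moreover, $\Phi(\ell,m,1)\le\pi_0\le\pi$. Therefore
\begin{equation}\label{eq:test}
P(\ell,m)>\pi\iff\ell>f_m(w_\ell).
\end{equation}
A pair thus beats the target exactly when the point $(w_\ell,\ell)$ lies above the curve $f_m$.

\begin{theorem}\label{thm:cross}
Let $m<\tilde m$ belong to $T^\circ$, and let $0<w<w'<w_m$. If $f_m(w)\le f_{\tilde m}(w)$, then $f_m(w')<f_{\tilde m}(w')$.
\end{theorem}

No assumption on the shape of $W$ or $\Wb$ is needed, because the proof uses only that $w_m$ and $C_m$ increase with $m$. We prove the theorem by comparing slopes where two curves meet.

Let $g(t)=(1-t^b)/(1-t)$ for $t\ge0$, with $g(1)=b$. As a chord slope of $t^b$, the function $g$ is positive and increasing. It satisfies $g(1/t)=t^{1-b}g(t)$ for $t>0$. Differentiation gives
\begin{equation}\label{eq:slope}
\partial_wF_m(w,t)=\frac{aC_mv^{a-1}}{g(t)}.
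\end{equation}
To deal with the endpoint $t=1$, write
\[
F_m(w,t)=m+\frac{\pi-\Phi(0,m,1)}{1-t^b}-C_m\frac{w_m^a-v^a}{1-t^b}.
\]
The last fraction is bounded and extends continuously to $t=1$. If $\pi>\Phi(0,m,1)$, then $F_m\to\infty$ as $t\to1$, uniformly in $w$, so $t$ may be restricted to a compact subinterval of $[0,1)$. If $\pi=\Phi(0,m,1)$, then $F_m$ extends continuously by
\begin{equation}\label{eq:end}
F_m(w,1)=m-\tfrac ab\,C_mw_m^{a-1}(w_m-w),
\end{equation}
and \eqref{eq:slope} remains valid at $t=1$. In this case only, we allow $t=1$ as a minimizer. In both cases the infimum is attained and Danskin's theorem applies.

\begin{lemma}\label{lem:tangent}
Fix $m$ and $w$, and put $A=w_m-w$ and $\xi=\pi-f_m(w)$. For $x>0$, let
\[
H(x)=\frac{\xi+C_m(w+x)^a}{x^b},\qquad\chi(x)=x^{b+1}H'(x)=C_m(w+x)^{a-1}\bigl((a-b)x-bw\bigr)-b\xi .
\]
Suppose that $t>0$ minimizes $F_m(w,\cdot)$, and let $\delta=tA$ and $\mu=aC_m(w+\delta)^{a-1}$. Then $\chi<0$ on $(0,\delta)$ and $\chi>0$ on $(\delta,\infty)$, so $\delta$ minimizes $H$ over $(0,\infty)$. Furthermore,
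\begin{equation}\label{eq:mu}
\mu=bH(\delta)\delta^{b-1}\qquad\text{and}\qquad\mu\bigl((a-b)\delta-bw\bigr)=ab\,\xi .
\end{equation}
\end{lemma}

\begin{proof}
Put $k=m-f_m(w)$. For $s\in[0,1)$, the inequality $F_m(w,s)\ge f_m(w)$ reads
\[
\xi+C_m(w+sA)^a\ge ks^b .
\]
Taking $s=0$ gives $\chi(0+)=-b(\xi+C_mw^a)\le0$.

If $t<1$, the inequality says that $H\ge k/A^b$ on $(0,A)$, with equality at $\delta$. Hence $\chi(\delta)=0$. If $t=1$, then $\pi+C_mw_m^a=m$, so $\chi(A)=aC_mw_m^{a-1}A-bk$. This vanishes by \eqref{eq:end}. Both identities in \eqref{eq:mu} restate $\chi(\delta)=0$.

Finally, $\chi'(x)=aC_m(w+x)^{a-2}((a-b)x-(b-1)w)$ is first negative and then positive. Together with $\chi(0+)\le0$, this shows that $\delta$ is the only positive zero of $\chi$ and that the signs are as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cross}]
Consider any point $w\in(0,w_m)$ with $f_m(w)=f_{\tilde m}(w)$, and let $t$ and $\tilde t$ be any minimizers for $m$ and $\tilde m$. We use the notation of Lemma~\ref{lem:tangent}, with tildes for $\tilde m$, and write $C=C_m$ and $\tilde C=C_{\tilde m}$. The two curves have the same $\xi$, while $\tilde C>C$ and $\tilde A>A$. By \eqref{eq:slope}, the corresponding slopes are $\sigma=\mu/g(t)$ and $\tilde\sigma=\tilde\mu/g(\tilde t)$. We claim that $\tilde\sigma>\sigma$.

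First, $\tilde t>0$, since otherwise $f_{\tilde m}(w)=\pi+\tilde Cw^a>\pi+Cw^a\ge f_m(w)$. We distinguish three cases.

\emph{Case (i): $t=0$.} Here $\xi=-Cw^a$ and $\sigma=aCw^{a-1}$. Using $g(\tilde t)\le b$, then \eqref{eq:mu}, and then convexity, we get
\[
\tilde\sigma\ge\frac{\tilde\mu}{b}=\frac{\tilde C(w+\tilde\delta)^a-Cw^a}{\tilde\delta}>C\,\frac{(w+\tilde\delta)^a-w^a}{\tilde\delta}\ge\sigma .
\]

\emph{Case (ii): $t>0$ and $\tilde\delta\ge\delta$.} By Lemma~\ref{lem:tangent}, $\tilde H(\tilde\delta)>H(\tilde\delta)\ge H(\delta)$. From \eqref{eq:mu} and the properties of $g$,
\[
\tilde\sigma=\frac{b\tilde H(\tilde\delta)\tilde\delta^{b-1}}{g(\tilde\delta/\tilde A)}
>\frac{bH(\delta)\tilde\delta^{b-1}}{g(\tilde\delta/A)}
=\frac{bH(\delta)A^{b-1}}{g(A/\tilde\delta)}
\ge\frac{bH(\delta)A^{b-1}}{g(A/\delta)}
=\frac{bH(\delta)\delta^{b-1}}{g(\delta/A)}=\sigma .
\]

\emph{Case (iii): $t>0$ and $\tilde\delta<\delta$.} Lemma~\ref{lem:tangent} gives $\tilde\chi(\delta)>0$. Since $\chi(\delta)=0$, we also have $\tilde\chi(\delta)=(\tilde C/C-1)b\xi$. Hence $\xi>0$. The second identity in \eqref{eq:mu} now shows that $0<(a-b)\tilde\delta-bw<(a-b)\delta-bw$ and that $\tilde\mu>\mu$. As $\tilde t=\tilde\delta/\tilde A<t$, we obtain $\tilde\sigma>\sigma$.

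This proves the claim. By Danskin's theorem, the continuous function $\Delta=f_{\tilde m}-f_m$ has positive left and right derivatives at each of its zeros. Now let $w$ be as in the theorem, so that $\Delta(w)\ge0$. Then $\Delta$ is positive immediately to the right of $w$. At a first zero beyond $w$, its left derivative would be nonpositive, which is impossible. Thus $\Delta(w')>0$.
\end{proof}

\subsection{Algorithm for arbitrary weighting functions}
We first check that single values are cheap to evaluate. For $P$, this was observed in~\cite{AOK}.

\begin{lemma}\label{lem:eval}
Each value $P(\ell,m)$ or $f_m(w)$ can be found in constant time, with at most one root computation.
\end{lemma}

\begin{proof}
Let $A=w_m-w$ and $v=w+tA$, taking $w=w_\ell$ for $P$. The function $q(t)=v^{a-1}t^{1-b}$ strictly decreases up to $t_0=(b-1)w/((a-b)A)$ and strictly increases afterwards. We have
\[
\partial_t\Phi=t^{b-1}\bigl(b(m-\ell)-aC_mAq(t)\bigr).
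\]
So an interior maximizer must be the unique zero in $[t_0,1)$ of the expression in parentheses. Similarly, $\partial_tF_m=t^{b-1}E(t)/(1-t^b)^2$, where
\[
E(t)=aC_mAq(t)(1-t^b)-b(m-\pi-C_mv^a),\qquad E'(t)=aC_mA(1-t^b)q'(t).
\]
So an interior minimizer must be the unique zero of $E$ in $[t_0,1)$. In each case we compare this zero, if it exists, with the endpoints.
\end{proof}

A \emph{rectangle} is a product $I\times J$ of nonempty runs of consecutive elements of $T^\circ$ with $\max I<\min J$. Its \emph{size} is $|I|+|J|$.

\begin{lemma}\label{lem:rect}
Given a rectangle and $\pi\ge\pi_0$, we can compute $\max\{\pi,\max_{I\times J}P\}$ in $O(|I|+|J|)$ expected time, together with a maximizing pair if the result exceeds $\pi$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:cross}, the matrix $(f_m(w_\ell))_{\ell\in I,m\in J}$ is totally monotone when its columns are listed in decreasing order of $m$. By \eqref{eq:test}, its row minima tell us whether some pair has $P>\pi$. This \emph{test} takes $O(|I|+|J|)$ time.

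We turn the test into an optimization by the technique of Chan~\cite{Chan}. The procedure $\textsc{Search}(I,J,\pi)$ is as follows.
\begin{enumerate}
\item If $I\times J$ is a single pair $(\ell,m)$, return $\max\{\pi,P(\ell,m)\}$.
\item Otherwise cut each of $I$ and $J$ into four runs of nearly equal length, and discard empty runs. Put the resulting rectangles, at most $16$, in uniformly random order.
\item For each such $I'\times J'$ in turn, run the test with the current $\pi$. If some pair has $P>\pi$, replace $\pi$ by $\textsc{Search}(I',J',\pi)$.
\item Return $\pi$.
\end{enumerate}
The procedure is correct by induction, and it can record the pair that last raised $\pi$. The $i$th rectangle causes a recursive call only if its maximum exceeds those of all earlier ones. This has probability at most $1/i$, and $\sum_{i\le16}1/i<3.4$.

Let $e_j$ be the worst expected time over all $\pi\ge\pi_0$ and all rectangles with sides at most $4^j$. Then $e_j\le3.4\,e_{j-1}+O(4^j)$, so $e_j=O(4^j)$.
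\end{proof}

The pairs $\ell<m$ form a triangle, and covering it by repeated halving costs a logarithmic factor. In the uniform case, the second-order condition lets us avoid this factor.

\begin{lemma}\label{lem:cover}
In the uniform case, we can construct in $O(N/(1-\beta))$ time a family of rectangles of total size $O(N/(1-\beta))$ with the following property. If $\pi^*>\pi_0$, then every pair with $P(\ell,m)=\pi^*$ lies in one of them.
\end{lemma}

\begin{proof}
Suppose that $\pi^*>\pi_0$, and let $(\ell,m,t)$ be a maximizer. It is two-level by Lemma~\ref{lem:second}. Put $\rho=\exp(1-b)<1$. By \eqref{eq:second},
\[
(w_\ell/v)^a\le\Bigl(1-\frac{b-1}{a-1}\Bigr)^a\le\rho .
\]
We also have $\pi_0\ge\Phi(0,\ell,1)\ge\ell-C_mw_\ell^a$ and $\pi_0<\pi^*\le m-C_mv^a$. Hence $m>\pi_0$ and
\begin{equation}\label{eq:sep}
\ell-\pi_0\le C_mw_\ell^a\le\rho\,C_mv^a<\rho\,(m-\pi_0).
\end{equation}
Let $\tau_j=\rho^jN$. Take the rectangle $\{\ell\le\pi_0\}\times\{m>\pi_0\}$ and, for each $j\ge1$ with $\tau_{j-1}>1$, the rectangle
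\[
\{\ell:0<\ell-\pi_0\le\tau_j\}\times\{m:\tau_j<m-\pi_0\le\tau_{j-1}\},
\]
omitting those that are empty. If $\ell\le\pi_0$, the pair lies in the first rectangle. Otherwise $1<m-\pi_0\le N$, so $\tau_j<m-\pi_0\le\tau_{j-1}$ for one of the chosen $j$. Then \eqref{eq:sep} gives $\ell-\pi_0\le\tau_j$.

The $j$th rectangle has size at most $\tau_{j-1}+1\le2\tau_{j-1}$. Thus the total size, and also the number of indices $j$, is at most $N+2N/(1-\rho)$. Finally,
\[
\frac1{1-\rho}=1+\frac1{\exp(b-1)-1}\le1+\frac1{b-1}=\frac1{1-\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Compute all $C_m$ and $\pi_0$ in $O(K)$ time. In the uniform case, take the rectangles of Lemma~\ref{lem:cover}. For general $T$, split $T^\circ$ into a lower and an upper half, take their product, and recurse on both halves. This covers all pairs with total size $O(K\log K)$.

Apply Lemma~\ref{lem:rect} to each rectangle with $\pi=\pi_0$. The largest of $\pi_0$ and the returned values is $\pi^*$, and we obtain a triple that attains it. Propositions~\ref{prop:gain} and~\ref{prop:loss} turn this triple into an optimal lottery.
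\end{proof}

\subsection{Improved characterization for inverse S-shaped weighting}
In this subsection, $\Wb$ is inverse S-shaped and we are in the uniform case. The function $W$ is still arbitrary.

\begin{theorem}\label{thm:S}
Every two-level maximizer $(\ell,m,t)$ of $\Phi$ satisfies $v<w_{\ell+1}$ and $w_\ell<\kappa\,d_{\ell+1}$. Moreover, $m=\ell+1$ or $\ell<\kappa$.
\end{theorem}

So if there are two different losses, then either a single ticket has the smaller one or fewer than $\kappa$ tickets have the larger one. For the exponents used in~\cite{AOK}, $\kappa\approx5.74$ for Canada, where $(\alpha,\beta)=(0.42,0.83)$, and $\kappa\approx0.33$ for the United States, where $(\alpha,\beta)=(0.42,0.49)$. The proof depends on the following convexity property.

\begin{lemma}\label{lem:psi}
The function $\psi(r)=t^b/(1-t^b)$, where $t=r/(1+r)$, is strictly convex on $[0,\infty)$.
\end{lemma}

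\begin{proof}
For $r>0$, write $t=\exp(-2s)$. Since $dt/dr=(1-t)^2$,
\[
\psi'(r)=\frac{bt^{b-1}(1-t)^2}{(1-t^b)^2}=b\Bigl(\frac{\sinh s}{\sinh bs}\Bigr)^2 .
\]
The quotient $\sinh s/\sinh bs$ has logarithmic derivative $\coth s-b\coth bs$. This is negative because $x\coth x$ strictly increases on $(0,\infty)$. As $s$ decreases in $r$, the derivative $\psi'$ strictly increases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:S}]
We first show that
\begin{equation}\label{eq:desc}
m\ge\ell+2\quad\Longrightarrow\quad d_1\ge\dots\ge d_{\ell+1}.
\end{equation}
Suppose that $m\ge\ell+2$ and $d_{\ell+1}\le d_m$. For small $\eta>0$, raise $y_{\ell+1}$ by $\eta/d_{\ell+1}$ and lower $y_m$ by $\eta/d_m$. The vector stays admissible and $v$ is unchanged. By strict convexity, $\sum_iy_i^b$ grows by more than $bt^{b-1}\eta(1/d_{\ell+1}-1/d_m)\ge0$, contradicting optimality. Hence $d_{\ell+1}>d_m$, and \eqref{eq:valley} yields \eqref{eq:desc}.

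Next, suppose that $w_{\ell+1}\le v$. Since $v<w_m$, we have $m\ge\ell+2$. Let $R=\ell+(m-\ell)t^b<m$. For $i\in\{\ell-1,\ell,\ell+1\}$, put $t_i=(v-w_i)/(w_m-w_i)\in[0,1)$. The triple $(i,m,t_i)$ has the same $m$ and $v$ as the maximizer, so $i+(m-i)t_i^b\le R$. This is equivalent to $m-i\ge(m-R)/(1-t_i^b)$, that is, to
\[
i+\Psi(w_i)\le R,\qquad\text{where }\Psi(w)=(m-R)\,\psi\Bigl(\frac{v-w}{w_m-v}\Bigr).
\]
Equality holds for $i=\ell$. By Lemma~\ref{lem:psi}, $\Psi$ is strictly convex on $[0,v]$. Therefore
\[
\frac1{d_\ell}\ge\frac{\Psi(w_{\ell-1})-\Psi(w_\ell)}{d_\ell}>\frac{\Psi(w_\ell)-\Psi(w_{\ell+1})}{d_{\ell+1}}\ge\frac1{d_{\ell+1}},
\]
which contradicts \eqref{eq:desc}. Thus $v<w_{\ell+1}$.

Now \eqref{eq:second} gives $w_\ell\le\kappa(v-w_\ell)<\kappa d_{\ell+1}$. If $m\ge\ell+2$, then \eqref{eq:desc} gives $w_\ell\ge\ell d_{\ell+1}$, so $\ell<\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
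Compute $\pi_0$, and compute $P(\ell,m)$ for the at most $(1+\kappa)N$ pairs with $m=\ell+1$ or $1\le\ell<\kappa$. By Lemma~\ref{lem:second} and Theorem~\ref{thm:S}, the largest of these values is $\pi^*$. The lottery is recovered as in part (ii).
\end{proof}

\begin{corollary}
Fix $\alpha,\beta\in(0,1)$, $\lambda>0$, $c<\infty$, a weighting function $W$, and an inverse S-shaped $\Wb$. In the uniform case with $N$ sufficiently large, all negative outcomes of an optimal lottery with positive profit are equal.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:loss}, it suffices to exclude two-level maximizers. For $\alpha\ge\beta$, Lemma~\ref{lem:second} does so. Let $\alpha<\beta$. Give $\lfloor N/2\rfloor$ tickets the loss $x\le c$, and give the others the gain $(\lambda x^\beta/W(1/2))^a=O(x^{\beta/\alpha})$. This lottery is feasible, and for a small fixed $x$ its profit is $\Omega(N)$.

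On the other hand, Theorem~\ref{thm:S} shows that a two-level maximizer has $v<(1+\kappa)\max_id_i$, which tends to $0$ by uniform continuity of $\Wb$. From $w_\ell\le v$ we get $\ell=o(N)$. From $tw_m\le v$ we get $t\le\sqrt v$ or $w_m\le\sqrt v$, so $mt^b=o(N)$. Its profit is therefore $o(N)$, a contradiction for large $N$.
\end{proof}

\section{Approximation in sublinear time}\label{sec:approx}
A lottery with few tiers has a short description, so it may be found in much less than linear time. In this section, $\OPT$ refers to the uniform case, $0<\eps\le1/4$, and
\[
K_\eps=\eps^{-1}\log(1+\eps N).
\]
Note that $K_\eps\le N$, and that $K_\eps=\Theta(N)$ for $\eps\le1/N$.

\begin{theorem}\label{thm:approx}
Let $W$ and $\Wb$ be arbitrary weighting functions, accessed only by evaluation.
\begin{enumerate}
\item[(i)] For a power value function with fixed $\alpha<\beta$, a feasible lottery with profit at least $(1-\eps)\OPT$ can be found in $O(K_\eps)$ time if $c=\infty$, and in $O(K_\eps\log K_\eps)$ expected time if $c<\infty$.
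\item[(ii)] For such a value function and $c=\infty$, every algorithm that achieves this guarantee with probability at least $2/3$ for all $W,\Wb$ takes $\Omega(K_\eps)$ expected time on some instance.
\item[(iii)] For any value function and $c<\infty$, a feasible lottery with profit at least $\OPT-\eps Nc$ can be found deterministically in $O(\eps^{-4}\log^3(N/\eps))$ time.
\end{enumerate}
\end{theorem}

Both upper bounds use a set of tiers that does not depend on the buyers' preferences.

\begin{lemma}\label{lem:tiers}
There is a boundary set $T_\eps$, constructible in $O(K_\eps)$ time and of size $O(K_\eps)$, with the following property for every value function. If a feasible lottery has total loss $R$ and total gain $G$, then some feasible lottery with tiers $T_\eps$, using only outcomes of the first, has total loss at least $R/(1+\eps)$ and total gain at most $(1+\eps)G$. In particular, the profit drops by at most $\eps(R+G)$.
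\end{lemma}

\begin{proof}
Let $r_0=0$ and $r_{j+1}=\min\{N,\max\{r_j+1,\lfloor(1+\eps)r_j\rfloor\}\}$, stopping at $N$. Let $T_\eps$ consist of all $r_j$ and all $N-r_j$. Beyond $2/\eps$, every step but the last multiplies $r_j$ by at least $1+\eps/2$. Hence $|T_\eps|=O(K_\eps)$. Rounding any $r\in[N]$ up or down to $T_\eps$ changes it by a factor of at most $1+\eps$.

Replace each $u_i$ by the largest outcome in its tier. No outcome decreases, so the lottery remains feasible. For each $s>0$, the number of outcomes below $-s$ is rounded down to $T_\eps$. Since $T_\eps$ is symmetric under $r\mapsto N-r$, the number of outcomes above $s$ is rounded up to $T_\eps$. Integrating over $s$ gives the two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
(i) Take an optimal lottery, with total loss $R$ and total gain $G$. For $0<s\le1$, multiplying its losses by $s^b$ and its gains by $s^a$ multiplies its utility by $s$, and so preserves feasibility. Thus $Rs^b-Gs^a$ is maximized at $s=1$, which gives $aG\le bR$. It follows that $R+G\le\frac{a+b}{a-b}\OPT$. By Lemma~\ref{lem:tiers}, it suffices to apply Theorem~\ref{thm:main} with $T=T_{\eps'}$ and $\eps'=\eps\frac{a-b}{a+b}$.

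(ii) Let $m_0=1$ and $m_{j+1}=\lceil(1+4\eps)m_j\rceil+1$, and let $M$ be the last index with $m_M\le N$. Since $m_{j+1}+\frac1{2\eps}\le(1+4\eps)(m_j+\frac1{2\eps})$, we have $M+1=\Omega(K_\eps)$.

All our instances use one function $W$, with $W(1/N)$ close to $1$. Gains of total $G$ contribute utility at most $G^\alpha$, and a single prize $G$ contributes $W(1/N)G^\alpha$. Hence $1\le D_n\le W(1/N)^{-a}$.

The base instance has $\Wb(p)=p^\beta$. By \eqref{eq:closed}, its optimum is at most $B=\Gamma N^{a/(a-b)}$. For $0\le j<M$, instance $j$ modifies $\Wb$ only in the interval $(m_j/N,m_{j+1}/N)$. We do this so that, for $m=m_{j+1}-1\ge(1+4\eps)m_j$, the value $\Wb(m/N)$ is just above $(m_j/N)^\beta$. If both approximations are close enough, \eqref{eq:closed} shows that instance $j$ has optimum at least $(1+3\eps)B>B/(1-\eps)$.

Say that a run on the base instance \emph{touches} $j$ if it evaluates $\Wb$ in the $j$th interval or outputs a tier boundary in $(m_j,m_{j+1})$. If it does not, the same random choices give the same output on instance $j$, and this output has the same utility in both instances. The output is then infeasible or has profit at most $B$, so it fails on instance $j$. Each $j$ is therefore touched with probability at least $2/3$. The intervals are disjoint, so the expected time on the base instance is at least $2M/3$.

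(iii) Use the tiers $T_\eps$, and let $K=O(\eps^{-1}\log N)$ be their number. Let $\Lambda$ consist of the multiples of $\eps c$ in $[-c,0]$ and the numbers $\eps c(1+\eps)^j$, $j\ge0$, up to the first that is at least $Nc$. Then $|\Lambda|=O(\eps^{-1}\log(N/\eps))$. Define the \emph{charge} of a tier as the sum of its outcomes, rounded up to a multiple of $\eps Nc/K$. The profit of a lottery is at least minus its total charge.

Take any feasible lottery with profit $p\ge0$. It satisfies $G\le R\le Nc$. Applying Lemma~\ref{lem:tiers} costs at most $2\eps Nc$ and leaves total gain at most $2Nc$. Rounding each outcome $u$ up to $\Lambda$ raises it by at most $\eps c+\eps\max\{u,0\}$, which costs at most $3\eps Nc$ in total. Passing to charges adds at most $\eps Nc$. We obtain a feasible lottery with tiers $T_\eps$, outcomes in $\Lambda$, and total charge at most $-p+6\eps Nc$. All its partial sums of charges lie in $[-Nc,3Nc]$, which contains $O(K/\eps)$ possible values.

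We search all lotteries of this kind by dynamic programming. For $x\in\Lambda$, let $Q(j,x,s)$ be the largest utility that the first $j$ tiers can contribute with nondecreasing outcomes in $\Lambda$ that are at most $x$, total charge $s$, and all partial sums in the above range. The initial values are $Q(0,x,0)=0$, and unattainable states have value $-\infty$. Let $x^-$ be the predecessor of $x$ in $\Lambda$. Let $U_j(x)$ and $s_j(x)$ be the utility and the charge of tier $j$ with outcome $x$. Then
\[
Q(j,x,s)=\max\bigl\{Q(j,x^-,s),\ Q(j-1,x,s-s_j(x))+U_j(x)\bigr\}.
\]
The weights within a tier telescope, so each entry takes constant time. There are $O(K^2|\Lambda|/\eps)$ entries.

Output a lottery for the least $s$ with $Q(K,\max\Lambda,s)\ge0$. It is feasible, and its profit is at least $p-6\eps Nc$ for every $p$ as above. Hence its profit is at least $\OPT-6\eps Nc$. Replacing $\eps$ by $\eps/6$ completes the proof.
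\end{proof}

\section{Conclusion and discussion}
For a power value function with fixed exponents, an optimal lottery with $N$ tickets can be computed in expected linear time for all weighting functions and every price cap. In the inverse S-shaped setting of~\cite{AOK}, no randomization is needed. These bounds count real operations and root computations. We have not analyzed bit complexity or run experiments.

Several questions remain. We do not know whether the capped problem with arbitrary weighting has a deterministic linear-time algorithm, or whether the factor $1/(1-\beta)$ can be removed. The proof of Theorem~\ref{thm:cross} uses the homogeneity of the power functions, and for other value functions we obtain only an additive approximation. Buyers with differing preferences are not treated here.

\begin{thebibliography}{99}
\bibitem{SMAWK} A. Aggarwal, M. M. Klawe, S. Moran, P. Shor, and R. Wilber. Geometric applications of a matrix-searching algorithm. \emph{Algorithmica} 2 (1987), 195--208.
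\bibitem{AOK} S. Akiyama, M. Obara, and Y. Kawase. Optimal design of lottery with cumulative prospect theory. arXiv:2209.00822 (2022). Journal version (2026), doi:10.1145/3811815.
\bibitem{AG} E. M. Azevedo and D. Gottlieb. Risk-neutral firms can extract unbounded profits from consumers with prospect theory preferences. \emph{Journal of Economic Theory} 147 (2012), 1291--1299.
\bibitem{B} L. Birg\'e. On the risk of histograms for estimating decreasing densities. \emph{Annals of Statistics} 15 (1987), 1013--1022.
\bibitem{Chan} T. M. Chan. Geometric applications of a randomized optimization technique. \emph{Discrete \& Computational Geometry} 22 (1999), 547--567.
\bibitem{D} J. M. Danskin. The theory of max-min, with applications. \emph{SIAM Journal on Applied Mathematics} 14 (1966), 641--664.
\bibitem{IK} O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. \emph{Journal of the ACM} 22 (1975), 463--468.
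\bibitem{JZ} H. Jin and X. Y. Zhou. Behavioral portfolio selection in continuous time. \emph{Mathematical Finance} 18 (2008), 385--426.
\bibitem{Q} J. Quiggin. On the optimal design of lotteries. \emph{Economica} 58 (1991), 1--16.
\bibitem{Stout} Q. F. Stout. Unimodal regression via prefix isotonic regression. \emph{Computational Statistics \& Data Analysis} 53 (2008), 289--297.
\bibitem{TK} A. Tversky and D. Kahneman. Advances in prospect theory: cumulative representation of uncertainty. \emph{Journal of Risk and Uncertainty} 5 (1992), 297--323.
\bibitem{XZ} J. Xia and X. Y. Zhou. Arrow--Debreu equilibria for rank-dependent utilities. \emph{Mathematical Finance} 26 (2016), 558--588.
\bibitem{Xu} Z. Q. Xu. A note on the quantile formulation. \emph{Mathematical Finance} 26 (2016), 589--601.
\bibitem{ZJZ} S. Zhang, H. Jin, and X. Y. Zhou. Behavioral portfolio selection with loss control. \emph{Acta Mathematica Sinica, English Series} 27 (2011), 255--274.
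\end{thebibliography}

\end{document}
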